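# Superlinear Convergence of Kullback Proximal Algorithms in Degenerate ML Problems: Exact Rates and Characterization of the Relaxation Weights

Claude

*Autonomous unpublished manuscript*

This paper determines which relaxation weights make the Kullback proximal point (relaxed EM) algorithm superlinearly convergent in subanalytic models. We assume neither concavity, nor an isolated maximizer, nor nonsingular observed or missing information. Every nonterminating sequence of iterates has a rational exponent $q$, and superlinear convergence is equivalent to an explicit condition on $q$ and the weights. The choice $\lambda_{k+1}/\lambda_k\to0$ succeeds for all these models at once. An analogous characterization is obtained for Poisson data, where maximizers may lie on the boundary and violate strict complementarity.

## 1 Introduction

Let $y$ be an observation with density $g(y;\theta)$, where $\theta\in\Theta\subset R^p$, and let $\ell(\theta)=\log g(y;\theta)$. Let $k(x;\theta)$ be the conditional density of the complete data given $y$, let $\mathsf E_\theta$ be the corresponding expectation, and set
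$$I(\theta',\theta)=\mathsf E_{\theta'}\Big[\log\frac{k(x;\theta')}{k(x;\theta)}\Big].$$
For a function of two vectors, $\nabla$ and $\nabla^2$ act on the second one. The letters $c$ and $C$ denote positive constants which may change from line to line. We write $u_k\lesssim v_k$ if $u_k\le Cv_k$ for large $k$, $u_k\asymp v_k$ if also $v_k\lesssim u_k$, and $u_k\sim v_k$ if $u_k/v_k\to1$. Convergence is called superlinear when the ratio of successive errors tends to zero.

To maximize $\ell$, Chrétien and Hero [6] proposed the recurrence
$$\theta^{k+1}\in\operatorname{argmax}_{\theta\in\Theta}\ \{\ell(\theta)-\lambda_kI(\theta^k,\theta)\},\tag{1}$$
which is the EM algorithm when $\lambda_k=1$. Their Theorem 1 gives superlinear convergence when $-\ell$ and $I(\theta',\cdot)$ have positive definite hessians and $\lambda_k=\lambda(|\theta^{k+1}-\theta^k|)$, with $\lambda(\cdot)$ continuous and vanishing only at zero. In [7], any weights tending to zero are allowed. In [8], concavity is dropped and optimality properties of the accumulation points are obtained, but no rate, and the choice of weights is left as an open problem. The hessian conditions are restrictive. Mixture likelihoods are not concave, and in the Poisson application of [6], $I$ is invariant under scaling of $\theta$.

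More is known for Euclidean penalties. For monotone problems, vanishing weights give superlinear convergence under a Lipschitz error bound [19, 14]. For nonconvex analytic problems, the Łojasiewicz inequality gives convergence and upper bounds on the error [2, 5]. Penalties which are higher powers of the norm give superlinear convergence when the power is large enough relative to a growth or Łojasiewicz exponent [18, 16, 1]. These are sufficient conditions, and they depend on the problem. Exact rates in dimension one with constant weights appear in [3]. For EM and entropy-like methods, convergence and linear or sublinear bounds are studied in [20, 15].

Our objective is a necessary and sufficient condition. For arbitrary bounded weights, we show that the error $r_k$, measured in the Kullback geometry, satisfies
$$r_{k+1}\asymp\min\{r_k,(\lambda_kr_k)^{1/(q-1)}\}$$
for some rational $q>1$. The nondegenerate situation of [6, 7] corresponds to $q=2$. When $q>2$, convergence is superlinear exactly when
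$$G_k(q):=\sum_{j=1}^{k-1}(q-1)^{j+1-k}\log\frac{\lambda_j}{\lambda_{j+1}}\ \longrightarrow\ +\infty.\tag{2}$$
Thus $\lambda_k=1/k!$ succeeds for every $q$, while $\lambda_k=2^{-k}$ fails for every $q>2$. To our knowledge, this is new even for the quadratic penalty.

The main step is a discrete counterpart of a result of Kurdyka, Mostowski and Parusiński [12]: along an analytic gradient trajectory, the gap in value is asymptotic to a multiple of a rational power of the distance to the limit. We borrow their idea of selecting this power from a finite set and proving that the corresponding ratio is almost monotone. Their argument differentiates along the trajectory, whereas a superlinear step covers nearly all of the remaining distance. We use instead comparison paths obtained from resolution of singularities. The Poisson model, which needs a different argument, is treated last.

## 2 Kullback proximal iterations in subanalytic models

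### 2.1 The class of models

A compact set is subanalytic if it is the projection of a bounded semianalytic set, that is, of a set described locally by finitely many analytic equalities and inequalities. A continuous map on a compact set is subanalytic if its graph is. Let $\mathcal L=\{\theta\in\Theta\mid\ell(\theta)\ge\ell(\theta^1)\}$.

**Assumptions 1.**

*(i) $\mathcal L$ is compact, and $\ell$ is continuous and subanalytic on $\mathcal L$.*

*(ii) On $\mathcal L\times\mathcal L$ we have $I(\theta',\theta)=\Psi(\tau(\theta'),\tau(\theta))$, where $\tau$ is a continuous subanalytic map from $\mathcal L$ into an open set $U\subset R^d$. The function $\Psi$ is $C^3$ on $U\times U$, zero on the diagonal and positive elsewhere, and $\nabla^2\Psi(t,t)$ is positive definite for all $t$.*

*(iii) The weights $\lambda_k$ are positive and bounded.*

The factorization in (ii) follows [8]. The map $\tau$ need not be injective, so $\nabla^2I$ may be singular. Condition (ii) holds with $\tau(\theta)=\theta$ when $I$ is $C^3$ and elliptic as in [6]. It also holds when $k(\cdot;\theta)$ belongs to a minimal regular exponential family whose natural parameter $\tau(\theta)$ is analytic. In that case $\Psi$ is the Bregman distance of the log-partition function. This covers, for instance, Gaussian mixtures and finite hidden Markov models on compact semialgebraic parameter sets where probabilities and covariances stay positive.

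Any maximizer may be selected in (1), and the weights may depend on the iterates in any way.

### 2.2 First properties

Comparing $\theta^{k+1}$ with $\theta^k$ gives
$$\ell(\theta^{k+1})-\ell(\theta^k)\ge\lambda_kI(\theta^k,\theta^{k+1})\ge0.\tag{3}$$
The maximization in (1) can therefore be restricted to $\mathcal L$, where a maximizer exists. Fix an accumulation point $\theta^*$ of the iterates, let $H=\nabla^2\Psi(\tau(\theta^*),\tau(\theta^*))$, and define
$$\Delta(\theta)=\ell(\theta^*)-\ell(\theta),\qquad z(\theta)=H^{1/2}(\tau(\theta)-\tau(\theta^*)),$$
$$\Delta_k=\Delta(\theta^k),\qquad z_k=z(\theta^k),\qquad r_k=|z_k|.$$
By (3), $\Delta_k$ decreases to zero.

Let $\psi$ denote $\Psi$ in the coordinates $z$, so that $\nabla^2\psi(0,0)=\mathrm{Id}$. Taylor's formula near the diagonal and compactness elsewhere give
$$c|w-z|^2\le\psi(z,w)\le C|w-z|^2,\qquad z,w\in z(\mathcal L).\tag{4}$$
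On a ball of small radius $R$ about zero, $\nabla^2\psi=\mathrm{Id}+O(R)$, and hence $\nabla\psi(z,w)=w-z+O(R|w-z|)$. Integrating from $w'$ to $w$, we obtain on this ball
$$\psi(z,w)-\psi(z,w')=\tfrac12|w-z|^2-\tfrac12|w'-z|^2+O\big(R(|w-z|+|w'-z|)\,|w-w'|\big).\tag{5}$$
In particular, $2I(\theta^k,\theta^*)=r_k^2(1+o(1))$ if $r_k\to0$.

Recurrence (1) says that
$$\Delta_{k+1}+\lambda_k\psi(z_k,z_{k+1})\le\Delta(\theta)+\lambda_k\psi(z_k,z(\theta)),\qquad\theta\in\mathcal L.\tag{6}$$
Each step is thus a projection onto a level set:
$$\Delta(\theta)\le\Delta_{k+1}\ \Longrightarrow\ \psi(z_k,z_{k+1})\le\psi(z_k,z(\theta)).\tag{7}$$

We say that the sequence *terminates* if $\Delta_k=0$ for some $k$. By (3), the likelihood and the conditional distribution are then constant from that index on. If the sequence does not terminate, then $r_{k+1}>0$ for all $k$, since otherwise (6) with $\theta=\theta^*$ would give $\Delta_{k+1}\le0$.

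## 3 Comparison paths

In this section, we construct paths along which $\Delta$ decreases by any prescribed factor while $z$ moves almost radially. We use two results from Bierstone and Milman [4, Theorem 0.1 and Corollary 4.9].

*Uniformization.* A closed subanalytic set is the image of a real analytic manifold under a proper real analytic map.

*Normal crossings.* Let $F$ be analytic on a real analytic manifold $M$ and not identically zero on any component. There are a real analytic manifold $M'$ and a proper surjective analytic map $\pi:M'\to M$ such that, in suitable coordinates about each point, $F\circ\pi$ is a monomial times a nonvanishing analytic function.

**Proposition 1.** *There is a finite set $\mathcal E$ of nonnegative rationals, containing $0$, with the following property. For each $\gamma\ge0$ there are $C>0$, $\bar\varepsilon>0$ and $\eta\in(0,1]$ such that, if $\theta\in\mathcal L$ satisfies*
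$$\Delta(\theta)>0,\qquad z(\theta)\ne0,\qquad\varepsilon:=\Delta(\theta)/|z(\theta)|^\gamma\le\bar\varepsilon,$$
*then there are $\nu\in\mathcal E$ with $\gamma\nu<1$ and points $\theta_s\in\mathcal L$, $0<s\le1$, for which $\Delta(\theta_s)=s\Delta(\theta)$ and*
$$|z(\theta_s)-z(\theta)|\le C\varepsilon^\eta(1-s),\tag{8}$$
$$|z(\theta_s)-s^\nu z(\theta)|\le C\varepsilon^\eta(1-s)\,s^\nu|z(\theta)|.\tag{9}$$

*Proof.* The set
$$\{(\theta,\delta,r,\omega)\mid\theta\in\mathcal L,\ \delta=\Delta(\theta),\ r\ge0,\ |\omega|=1,\ z(\theta)=r\omega\}$$
is compact and subanalytic. Uniformize it, discard the components on which $\delta r$ vanishes identically, and apply the normal crossings theorem to $\delta r$. We obtain a compact analytic manifold on which $\theta,\delta,r,\omega$ are analytic. Every $\theta\in\mathcal L$ with $\Delta(\theta)\neq0$ and $z(\theta)\ne0$ has a preimage in it.

By unique factorization of analytic germs, each point is the origin of a chart in which $\delta$ and $r$ are monomials $u^\alpha$ and $u^{\alpha'}$ times nonvanishing functions. If $\alpha\ne0$, absorb a root of the modulus of the nonvanishing factor of $\delta$ into a coordinate $u_i$ with $\alpha_i>0$. After rescaling, the chart contains the cube $[-1,1]^n$, and on this cube
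$$\Delta=\pm c\,u^\alpha,\qquad z=u^{\alpha'}V(u),$$
where the vector $V$ is analytic and nowhere zero. If $\alpha=0$, take a cube on which $|\Delta|$ is bounded away from zero. Finitely many such cubes cover the manifold. Let $\mathcal E$ consist of $0$ and all ratios $\alpha_i'/\alpha_i$ with $\alpha_i>0$ which occur in them.

Let $u$ be a preimage of $\theta$. For small $\bar\varepsilon$, it cannot lie in a cube with $\alpha=0$, because $z$ is bounded. Since all $|u_i|\le1$,
$$\varepsilon\ge c\prod_{i:\ \alpha_i>\gamma\alpha_i'}|u_i|^{\alpha_i-\gamma\alpha_i'}.$$
For $\bar\varepsilon<c$ the product is nonempty, and one of its indices satisfies $|u_i|\le(\varepsilon/c)^{1/|\alpha|}$, where $|\alpha|=\sum_j\alpha_j$. Let $\eta$ be the least value of $1/|\alpha|$ over the cubes with $\alpha\neq0$. Put $\nu=\alpha_i'/\alpha_i$, so that $\gamma\nu<1$.

Define $u(s)$ by multiplying the $i$th coordinate of $u$ by $s^{1/\alpha_i}$, and let $\theta_s$ be its image. Then $u(s)$ stays in the cube, $\Delta(\theta_s)=s\Delta(\theta)$, and
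$$|u(s)-u|\le|u_i|(1-s)\le C\varepsilon^\eta(1-s).$$
This gives (8), because $z$ is Lipschitz on the cube. Finally,
$$z(\theta_s)-s^\nu z(\theta)=s^\nu u^{\alpha'}\big(V(u(s))-V(u)\big),$$
which gives (9), because $V$ is Lipschitz and $|V|$ is bounded away from zero. □

## 4 Convergence

Throughout this section, Assumptions 1 hold and the sequence does not terminate. Put $s_k=\Delta_{k+1}/\Delta_k\in(0,1]$. For $0<\eta\le1$, concavity of $s\mapsto s^\eta$ gives
$$\eta\,\Delta_k^\eta(1-s_k)\le\Delta_k^\eta-\Delta_{k+1}^\eta.\tag{10}$$
The first lemma adapts the level set argument of [5, Section 3.4].

**Lemma 1.** *We have $\sum_k|z_{k+1}-z_k|<\infty$, and $r_k\lesssim\Delta_k^{\eta_0}$ for some $\eta_0>0$.*

*Proof.* For large $k$, apply Proposition 1 with $\gamma=0$, $\theta=\theta^k$ and $s=s_k$, and call its exponent $\eta_0$. By (7), (4) and (8),
$$|z_{k+1}-z_k|\le C|z(\theta_s)-z_k|\le C\Delta_k^{\eta_0}(1-s_k).$$
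Sum using (10), and recall that $0$ is an accumulation point of $(z_k)$. □

We now select the exponent of the sequence. Let $\gamma$ be the largest element of the finite set $\{0\}\cup\{1/\nu\mid\nu\in\mathcal E,\ \nu>0\}$ for which $\liminf\Delta_k/r_k^\gamma=0$. It exists, since $0$ qualifies. Set
$$\beta=\max\{\nu\in\mathcal E\mid\gamma\nu<1\},\qquad\varepsilon_k=\Delta_k/r_k^\gamma,\qquad\xi_k=r_k/\Delta_k^\beta.$$
The sequence $(\xi_k)$ is bounded. This is clear if $\beta=0$. Otherwise $1/\beta>\gamma$, and maximality of $\gamma$ gives $\liminf\Delta_k/r_k^{1/\beta}>0$.

From now on, Proposition 1 is used with this $\gamma$, and $\bar\varepsilon$ is reduced so that $C\bar\varepsilon^\eta\le1$ in (9). When $\varepsilon_k\le\bar\varepsilon$, let $\nu_k\le\beta$ be the exponent of the path issued from $\theta^k$.

**Lemma 2.** *There is a constant $C_1$ such that, for all large $k$ with $\varepsilon_k\le\bar\varepsilon$,*
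$$r_{k+1}\ge s_k^{\nu_k}r_k\big(1-e_k(1-s_k)\big),\qquad e_k:=C_1(\varepsilon_k^\eta+r_k).\tag{11}$$

*Proof.* Drop the index $k$, and write $w=z_{k+1}$ and $w'=z(\theta_s)$. We may assume $|w|\le s^\nu r$, since otherwise (11) holds. By (9),
$$|w'|\le2s^\nu r,\qquad|w'-z|\le(1-s^\nu)r+C\varepsilon^\eta(1-s)s^\nu r.$$
By (7), $\psi(z,w)\le\psi(z,w')$. Hence (5) with $R=2r$ gives
$$|w-z|\le|w'-z|+Cr|w-w'|.$$

We have two bounds on $|w-w'|$. First, $|w-w'|\le3s^\nu r$. Second, (4) gives $|w-z|\le C|w'-z|$, so that $|w-w'|\le C(1-s)r$. Using the first for $s\le1/2$ and the second for $s>1/2$, we get $|w-w'|\le C(1-s)s^\nu r$, since $\mathcal E$ is finite. Therefore
$$|w|\ge r-|w-z|\ge s^\nu r-C(\varepsilon^\eta+r)(1-s)s^\nu r.\qquad\square$$

The error in (11) is relative to $s_k^{\nu_k}r_k$ and carries the factor $1-s_k$. It can therefore be summed however long or short the steps are.

**Lemma 3.** *The sequence $(\xi_k)$ has a finite positive limit. Moreover $\beta>0$, $\varepsilon_k\to0$ and $(\beta-\nu_k)\log s_k\to0$.*

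*Proof.* Put $c_0=(1-\gamma\beta)/2\in(0,1/2]$ and $\bar e=c_0/(1+2\gamma)$. Suppose that $k$ is large, $\varepsilon_k\le\bar\varepsilon$ and $e_k\le\bar e$. Taking logarithms in (11) gives
$$\log\xi_{k+1}-\log\xi_k\ge(\beta-\nu_k)\log(1/s_k)-2e_k(1-s_k)\ge-2e_k(1-s_k).\tag{12}$$
Since $\varepsilon_k=\Delta_k^{2c_0}\xi_k^{-\gamma}$ and $1-s_k\le-\log s_k$, it follows that
$$\log(\varepsilon_{k+1}/\varepsilon_k)\le2c_0\log s_k+2\gamma e_k(1-s_k)\le c_0\log s_k\le0.$$

We know that $r_k\to0$ and $\liminf\varepsilon_k=0$. Choose a large $K$ such that $\varepsilon_K\le\bar\varepsilon$, $C_1\varepsilon_K^\eta\le\bar e/2$, and $C_1r_k\le\bar e/2$ for all $k\ge K$. By induction, the above inequalities hold for every $k\ge K$, and
$$\varepsilon_k\le\varepsilon_K(\Delta_k/\Delta_K)^{c_0}.$$
With Lemma 1, this bounds $e_k$ by a constant times a positive power of $\Delta_k$. By (10), $\sum_ke_k(1-s_k)<\infty$.

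By (12), the sequence $\log\xi_k-2\sum_{j\ge k}e_j(1-s_j)$ is nondecreasing for $k\geq K$. It is bounded above, so $\log\xi_k$ converges. Since $r_k\to0$, this forces $\beta>0$. The last assertion follows from the first inequality in (12). □

Let $q=1/\beta$ and $a=(\lim\xi_k)^{-q}$, so that $\Delta_k\sim ar_k^q$. Put
$$\sigma_k=r_{k+1}/r_k,\qquad v_k=\lambda_kr_k^{2-q}.$$
Then $\sigma_k^q\sim s_k\le1$. The next lemma relates the contraction $\sigma_k$ to the weight.

**Lemma 4.** *We have $\sigma_k^q\lesssim v_k$. Along any subsequence on which $\sigma_k\to0$, we have $v_k\sim qa\,\sigma_k^{q-1}$.*

*Proof.* Taking $\theta=\theta^*$ in (6) gives $\Delta_{k+1}\le C\lambda_kr_k^2$, which proves the first assertion.

Along a subsequence with $\sigma_k\to0$, we have $s_k\to0$. Since $\mathcal E$ is finite, Lemma 3 gives $\nu_k=\beta$ eventually. Fix $M>0$ and take $s=M^qs_k$ on the path issued from $\theta^k$. Then
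$$\Delta(\theta_s)=M^q\Delta_{k+1},\qquad z(\theta_s)=M\sigma_kz_k+o(\sigma_kr_k).$$
For $|w|=O(\sigma_kr_k)$, formula (5) reads
$$\psi(z_k,w)-\psi(z_k,0)=-\langle z_k,w\rangle+o(\sigma_kr_k^2).$$
Insert this in (6) with $\theta=\theta_s$, and use $\langle z_k,z_{k+1}\rangle\le\sigma_kr_k^2$. With $b_k=\lambda_k\sigma_kr_k^2/\Delta_{k+1}$, we obtain
$$b_k\,(M-1+o(1))\le M^q-1.$$
The choice $M=2$ shows that $b_k$ is bounded. Each accumulation point $b$ satisfies $b(M-1)\le M^q-1$ for all $M>0$. Letting $M\to1$ from both sides gives $b=q$. We conclude because $b_k\sim v_k\sigma_k^{1-q}/a$. □

The last lemma concerns real sequences only and will be used again in Section 6.

**Lemma 5.** *Let $q>1$, and let $(r_k)$ and $(\lambda_k)$ be positive sequences with*
$$r_{k+1}\asymp\min\{r_k,(\lambda_kr_k)^{1/(q-1)}\}.\tag{13}$$
*Then $r_{k+1}/r_k\to0$ if and only if $\lambda_k=o(r_k^{q-2})$. If $q>2$, this is also equivalent to $G_k(q)\to+\infty$.*

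*Proof.* Put $\rho=1/(q-1)$ and $W_k=-\log(\lambda_kr_k^{2-q})$. Relation (13) says that
$$\log(r_{k+1}/r_k)=-\rho\max\{W_k,0\}+O(1),$$
which proves the first equivalence.

Let $q>2$, so that $\rho<1$, and put $m_k=\log(\lambda_k/\lambda_{k+1})$. Since $(q-2)\rho=1-\rho$,
$$W_{k+1}=m_k+\min\{W_k,\rho W_k\}+O(1),\qquad G_{k+1}=m_k+\rho G_k.$$
Thus $E_k=W_k-G_k$ satisfies, for a fixed $C$,
$$\big|E_{k+1}-\min\{E_k+(1-\rho)G_k,\ \rho E_k\}\big|\le C.$$
In particular $E_{k+1}\le\rho E_k+C$. So $E_k$ is bounded above, and $W_k\to\infty$ implies $G_k\to\infty$.

Conversely, if $G_k\to\infty$, then $E_{k+1}\ge\min\{E_k,\rho E_k-C\}$ from some index $K$ on. By induction, $E_k\ge\min\{E_K,-C/(1-\rho)\}$, and hence $W_k\to\infty$. □

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 hold, and let $(\theta^k)$ satisfy (1). If $\liminf\lambda_k=0$, every accumulation point is a global maximizer of $\ell$. If the sequence does not terminate, then $r_k\to0$, and there are a rational $q>1$ and a real $a>0$ with the following properties.*

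*(i) $\ell(\theta^*)-\ell(\theta^k)\sim a\,r_k^q$.*

*(ii) $r_{k+1}\asymp\min\{r_k,(\lambda_kr_k)^{1/(q-1)}\}$.*

*(iii) The errors $r_k$, or equivalently the likelihood values, converge superlinearly if and only if $\lambda_k=o(r_k^{q-2})$. This condition always holds if $q<2$. It means $\lambda_k\to0$ if $q=2$, and it is equivalent to $G_k(q)\to+\infty$ if $q>2$.*

*(iv) In the superlinear case, $qa\,r_{k+1}^{q-1}\sim\lambda_kr_k$.*

*In particular, if $\lambda_{k+1}/\lambda_k\to0$, then $\max\ell-\ell(\theta^k)$ and $I(\theta^k,\theta^*)$ either vanish after finitely many steps or converge superlinearly to zero.*

*Proof.* The first assertion is proved as in [8, Theorem 3.2.4]. For $\theta\in\mathcal L$, inequalities (6) and (4) give $\ell(\theta^{k+1})\ge\ell(\theta)-C\lambda_k$, and we let $\lambda_k\to0$ along a subsequence.

Lemmas 1 and 3 give $r_k\to0$ and (i), with $q>0$ rational. If $q\le1$, boundedness of the weights gives $v_k\to0$. Lemma 4 then gives $\sigma_k\to0$ and $v_k\sim qa\sigma_k^{q-1}\ge qa$ for large $k$, a contradiction. Hence $q>1$.

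Statement (ii) is the relation $\sigma_k\asymp\min\{1,v_k^{1/(q-1)}\}$. Every subsequence has a further subsequence on which $\sigma_k$ either tends to zero or is bounded away from zero. In the first case, the relation holds by the second part of Lemma 4. In the other case, $v_k$ is bounded away from zero by the first part, and both sides are of order one. This proves (ii).

Statement (iii) follows from Lemma 5, and (iv) from Lemma 4. Finally, if $\lambda_{k+1}/\lambda_k\to0$, then $\lambda_k\to0$ and the logarithms in (2) tend to $+\infty$. Hence $G_k(q)\to+\infty$ for every $q>2$. □

## 5 Choice of the relaxation weights

In this section, we transfer Theorem 1 to the parameters, describe the weights which suit all models, and discuss the assumptions.

### 5.1 Convergence of the parameters

If $\tau(\theta)=\theta$, then $r_k\asymp|\theta^k-\theta^*|$ by definition. In general, it is enough for the complete data model to be identifiable and regular.

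**Corollary 1.** *In the nonterminating case of Theorem 1, suppose that $(\ell,\tau)$ is one-to-one on $\mathcal L$. Then $\theta^k\to\theta^*$. Suppose also that $\theta^*$ is interior to $\mathcal L$, that $\ell$ and $\tau$ are $C^2$ near $\theta^*$, and that the complete data information*
$$J=-\nabla^2\ell(\theta^*)+\nabla^2I(\theta^*,\theta^*)$$
*is positive definite. Then $|\theta^k-\theta^*|\asymp r_k$ and $q\ge2$. Superlinear convergence of $\theta^k$ is equivalent to the condition in Theorem 1(iii), and also to*
$$\lambda_k=o(|\theta^{k+1}-\theta^k|^{q-2}).$$

*Proof.* All accumulation points have the same values of $\ell$ and $\tau$, so they coincide. For large $k$,
$$\nabla\ell(\theta^k)=\lambda_{k-1}D\tau(\theta^k)^T\,\nabla\Psi(\tau(\theta^{k-1}),\tau(\theta^k)),$$
where $D\tau$ is the jacobian of $\tau$. The last factor tends to zero, so $\nabla\ell(\theta^*)=0$.

Clearly $r_k\lesssim|\theta^k-\theta^*|$. Suppose that $r_k=o(|\theta^k-\theta^*|)$ along a subsequence, on which we may assume $(\theta^k-\theta^*)/|\theta^k-\theta^*|\to u$. Then $D\tau(\theta^*)u=0$, so $\nabla^2I(\theta^*,\theta^*)u=0$ and $D\tau(\theta^k)u=O(|\theta^k-\theta^*|)$. The displayed equation gives $\langle\nabla\ell(\theta^k),u\rangle=o(|\theta^k-\theta^*|)$, whence $\langle\nabla^2\ell(\theta^*)u,u\rangle=0$. Thus $\langle Ju,u\rangle=0$, a contradiction.

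Therefore $r_k\asymp|\theta^k-\theta^*|$, and $\Delta_k=O(r_k^2)$ gives $q\ge2$. Finally, $|\theta^{k+1}-\theta^k|\lesssim r_k$ always holds, and the reverse bound holds in the superlinear case. This gives the last equivalence. □

Consider the rule $\lambda_k=\lambda(|\theta^{k+1}-\theta^k|)$ of [6] in this setting. The choice $\lambda(t)=t^b$, $b>0$, is superlinear exactly when $b>q-2$, and its order is then exactly $(b+1)/(q-1)$. The choice $\lambda(t)=e^{-1/t}$ is superlinear for every $q$.

### 5.2 Weights which suit every model

**Corollary 2.** *A bounded positive sequence $(\lambda_k)$ yields termination or superlinear convergence of $r_k$ in every model satisfying Assumptions 1 if and only if $G_k(q)\to+\infty$ for every rational $q>2$.*

*Proof.* Fix a rational $q>2$. Take an observation with law $N(|\theta|^{q/2},1/2)$ and value $y=0$, and an independent hidden variable with law $N(\theta,1)$. Up to a constant, $\ell(\theta)=-|\theta|^q$, and $I(\theta',\theta)=(\theta-\theta')^2/2$. From $\theta^1=1$, the iterates are positive and satisfy $q(\theta^{k+1})^{q-1}=\lambda_k(\theta^k-\theta^{k+1})$. They decrease to zero, and their exponent is $q$. Theorem 1(iii) gives necessity.

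In this example, $G_k(q)\to\infty$ forces $\lambda_k=o(r_k^{q-2})$, and so $\lambda_k\to0$. Sufficiency then follows from Theorem 1(iii) in all three cases. □

### 5.3 Role of the assumptions

Compared with [6], we require subanalyticity and one more derivative of the penalty. At a nondegenerate maximizer these are unnecessary, since $\Delta_{k+1}\le\lambda_kI(\theta^k,\theta^*)$ already gives superlinear convergence when $\lambda_k\to0$. In the degenerate case, the last assertion of Theorem 1 can fail in two ways.

*Smoothness cannot replace subanalyticity.* Take the concave $C^\infty$ function $\ell(\theta)=-e^{-1/\theta^2}$ on $[-1/2,1/2]$, with $I=(\theta-\theta')^2/2$ and $\theta^1=1/2$. Writing $t=\theta^{k+1}>0$, we have $\lambda_k(\theta^k-t)=2t^{-3}e^{-1/t^2}$. Superlinear convergence would eventually give $\theta^k-t\ge t$ and $t\le2^{-k}$, hence $\lambda_k\le2\cdot16^k\exp(-4^k)$. This is false for $\lambda_k=1/k!$.

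*Conditional probabilities cannot in general be allowed to vanish.* On $[-1,1]$, let $(\ell,m)=(-\theta^2,\theta^3)$ for $\theta\ge0$ and $(\ell,m)=(-\theta^6,\theta^{12})$ for $\theta\le0$, the superscripts being powers. Take independent hidden variables with laws $N(|\theta|,1)$ and $\mathrm{Poisson}(m(\theta))$. With $m'=m(\theta')$,
$$I(\theta',\theta)=\tfrac12(|\theta|-|\theta'|)^2+m'\log(m'/m)-m'+m.$$
Fix a current point $\theta'\ne0$ and let $\lambda\to0$. At $\theta=\sqrt\lambda$, the cost $-\ell+\lambda I$ is $\frac32m'\lambda\log(1/\lambda)+O(\lambda)$. For $\theta<0$, it is at least
$$\theta^6+2m'\lambda\log(\theta^{-6})-O(\lambda)\ge2m'\lambda\log(1/\lambda)-O(\lambda).$$
The next iterate is therefore some $t>0$ with $t^2=O(\lambda\log(1/\lambda))$.

Now use the weight $\lambda/j$, with $j$ fixed. The point $-t$ costs $t^6+O(\lambda t^3\log(1/t))=o(\lambda t^2)$, so the following iterate has modulus $t(1+o(1))$. Repeat these two steps for $j=2,3,\dots$, each time with $\lambda$ small enough. Then $\lambda_{k+1}/\lambda_k\to0$ and the iterates tend to zero, but $|\theta^{k+1}|\ge|\theta^k|/2$ infinitely often.

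## 6 Application to Poisson data

In emission tomography, conditional probabilities do vanish on the boundary. We show that, despite the last example, the same characterization holds there, with $q=2$ or $q=3$. The classical superlinear result for the related modified barrier method [17] assumes a nondegenerate solution with strict complementarity. Here neither uniqueness nor strict complementarity is assumed.

### 6.1 The model and the relaxed iteration

The counts $y_j$ are independent Poisson variables with means $(P\theta)_j$, where $P\ge0$ and $\theta\in R_+^p$. The complete data are the counts by pixel and detector. We rescale the pixels to unit sensitivity, keep only the rows of $P$ with $y_j>0$, and remove the pixels seen by none of these rows, which vanish after one step. Up to a constant,
$$\ell(\theta)=\sum_jy_j\log(P\theta)_j-\sum_i\theta_i,$$
where $P$ has no zero row or column. Put $n=\sum_jy_j$ and
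$$A_i(\theta)=\sum_j\frac{y_jP_{ji}}{(P\theta)_j},\qquad D_i(\theta)=1-A_i(\theta),\qquad T_i(\theta)=\theta_iA_i(\theta).$$
Thus $D=-\nabla\ell$, $T$ is the EM map, and $\sum_iT_i=n$. Write $D^k=D(\theta^k)$.

Let $\theta^1>0$ and $0<\lambda_k\le1$. Iteration (1) maximizes the strictly concave function
$$(1-\lambda_k)\ell(\theta)+\lambda_k\sum_i\big(T_i(\theta^k)\log\theta_i-\theta_i\big).$$
Its maximizer is positive. The optimality condition has the two equivalent forms
$$T_i(\theta^k)/\theta_i^{k+1}=1+(\lambda_k^{-1}-1)D_i^{k+1},\tag{14}$$
$$\theta_i^{k+1}D_i^{k+1}=\lambda_k\big(T_i(\theta^k)-T_i(\theta^{k+1})\big).\tag{15}$$
Summing (15) gives $\langle\theta^{k+1},D^{k+1}\rangle=0$, that is, $\sum_i\theta_i^{k+1}=n$.

Let $S$ be the nonempty compact convex set of maximizers of $\ell$. By strict concavity of the logarithm, $P\theta$ has a constant value $\mu$ on $S$. Hence $D$ has a constant value $D^*\ge0$ there. Partition the pixels into the union $B$ of the supports of the maximizers, the set $N=\{i\mid D_i^*>0\}$, and the remainder $Z$. Strict complementarity means $Z=\emptyset$. By the optimality conditions, all points of $S$ have sum $n$, and
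$$S=\{\theta\ge0\mid P\theta=\mu,\ \theta_i=0\text{ for }i\in N\}.$$
Hoffman's theorem [11] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence
$$\operatorname{dist}(\theta,S)\le C\Big(|P\theta-\mu|+\sum_{i\in N}\theta_i\Big),\qquad\theta\ge0.\tag{16}$$
Set $d_k=\operatorname{dist}(\theta^k,S)$ and $t_k=|\theta^{k+1}-\theta^k|$.

### 6.2 Convergence

The first lemma follows the classical arguments of [9, 10].

**Lemma 6.** *The iterates converge to a point $\theta^*\in S$ whose support is $B$.*

*Proof.* Let $\bar\theta\in S$ and $k\ge2$. By (14), the inequality $\log(1+x)\le x$ and concavity of $\ell$,
$$\sum_i\bar\theta_i\log\frac{\theta_i^{k+1}}{T_i(\theta^k)}\ge(\lambda_k^{-1}-1)\langle\nabla\ell(\theta^{k+1}),\bar\theta-\theta^{k+1}\rangle\ge0.$$
If $\bar\theta_i>0$, the numbers $y_jP_{ji}/\mu_j$ sum to one over $j$. Jensen's inequality gives
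$$\sum_i\bar\theta_i\log A_i(\theta^k)\ge\sum_jy_j\log\frac{\mu_j}{(P\theta^k)_j}=\ell(\bar\theta)-\ell(\theta^k).$$
Adding these inequalities shows that $K_k(\bar\theta)=\sum_i\bar\theta_i\log(\bar\theta_i/\theta_i^k)\ge0$ decreases at step $k$ by at least $\ell(\bar\theta)-\ell(\theta^k)$. Thus $\ell(\theta^k)\to\max\ell$, and there is an accumulation point $\theta^*\in S$.

The nonincreasing sequence $K_k(\theta^*)$ has a subsequence tending to zero, so $\theta^k\to\theta^*$ by Pinsker's inequality. Finally, boundedness of $K_k(\bar\theta)$ shows that $\theta_i^*>0$ whenever $\bar\theta_i>0$. □

The next lemma controls the drift along $S$.

**Lemma 7.** *We have $t_k\lesssim d_k+d_{k+1}$.*

*Proof.* Let $P_B$ consist of the columns of $P$ indexed by $B$, and let $u\in\ker P_B$. Then $\sum_Bu_iA_i(\theta)=0$ for every $\theta$. Taking $\theta=\theta^*$ gives $\sum_Bu_i=0$, and so $\sum_Bu_iD_i(\theta)=0$. By (14), $\sum_Bu_iT_i(\theta^k)/\theta_i^{k+1}=0$. Subtracting this from $\sum_Bu_iA_i(\theta^k)=0$ yields
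$$\sum_{i\in B}u_i\,\frac{A_i(\theta^k)}{\theta_i^{k+1}}\,h_i=0,\qquad h:=(\theta^{k+1}-\theta^k)_B.$$
The factors $A_i(\theta^k)/\theta_i^{k+1}$ have finite positive limits by Lemma 6. Taking for $u$ the orthogonal projection of $h$ onto $\ker P_B$, we get $|h|^2\lesssim|h-u|\,|h|$, and hence $|h|\lesssim|P_Bh|$.

Both $P(\theta^{k+1}-\theta^k)$ and the components of $\theta^{k+1}-\theta^k$ outside $B$ are $O(d_k+d_{k+1})$. The same is therefore true of $P_Bh$, and the result follows. □

**Theorem 2.** *Let $\theta^1>0$, $0<\lambda_k\le1$ and $\lambda_k\to0$.*

*(i) If $Z=\emptyset$, then $|\theta^{k+1}-\theta^*|\lesssim\lambda_k|\theta^k-\theta^*|$.*

*(ii) If $Z\ne\emptyset$, then $d_{k+1}\asymp\min\{d_k,\sqrt{\lambda_kd_k}\}$. Moreover, $\theta^k$ converges superlinearly if and only if $\lambda_k=o(|\theta^{k+1}-\theta^k|)$, and this holds if and only if $G_k(3)\to+\infty$.*

*In particular, $\lambda_{k+1}/\lambda_k\to0$ gives superlinear or finite convergence for every $P$ and every $y$.*

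*Proof.* We combine (16) with strong concavity in $P\theta$, in the manner of [13]. Since $T$ is Lipschitz near $\theta^*$, equation (15) and Lemma 6 give
$$|D_i^{k+1}|\lesssim\lambda_kt_k\quad(i\in B),\qquad\theta_i^{k+1}\lesssim\lambda_kt_k\quad(i\in N).$$
Also $|D^{k+1}-D^*|\lesssim d_{k+1}$. Put $w_k=\sum_{i\in Z}T_i(\theta^k)$. Since $A_i(\theta^k)\to1$ on $Z$, we have $w_k\asymp\sum_Z\theta_i^k\lesssim d_k$. Summing (15) over $Z$ gives
$$\lambda_k(w_k-w_{k+1})=\sum_{i\in Z}\theta_i^{k+1}D_i^{k+1}\le Cd_{k+1}w_{k+1}.\tag{17}$$

Let $\bar\theta$ be the point of $S$ nearest to $\theta^{k+1}$. Then
$$\langle D^{k+1}-D^*,\theta^{k+1}-\bar\theta\rangle=\sum_j\frac{y_j((P\theta^{k+1})_j-\mu_j)^2}{\mu_j(P\theta^{k+1})_j}\ge c|P\theta^{k+1}-\mu|^2.$$
On the left, the indices in $B\cup N$ contribute $O(\lambda_kt_kd_{k+1})$, and those in $Z$ contribute exactly $\lambda_k(w_k-w_{k+1})$. Using (16) and absorbing the cross term, we obtain
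$$c\,d_{k+1}^2\le C\lambda_k^2t_k^2+\lambda_k(w_k-w_{k+1}).\tag{18}$$
By (17), this implies $d_{k+1}\lesssim\lambda_kt_k+w_{k+1}$. Since $\lambda_k\to0$, Lemma 7 then gives
$$d_{k+1}\lesssim\lambda_kd_k+w_{k+1}.\tag{19}$$

If $Z=\emptyset$, we get $d_{k+1}\lesssim\lambda_kd_k$. By Lemma 7, $d_k\le|\theta^k-\theta^*|\le\sum_{j\ge k}t_j\lesssim d_k$. This proves (i).

Now let $Z\ne\emptyset$, so that $w_k>0$. By (17) and (19), $\lambda_kw_k\lesssim w_{k+1}(\lambda_k+w_{k+1})$, and hence
$$\min\{w_k,\sqrt{\lambda_kw_k}\}\lesssim w_{k+1}.\tag{20}$$
Dividing (19) by $w_{k+1}$ gives
$$\frac{d_{k+1}}{w_{k+1}}\le C+C\max\{\lambda_k,\sqrt{\lambda_kw_k}\}\,\frac{d_k}{w_k}.$$
The coefficient of $d_k/w_k$ tends to zero, so this ratio is bounded and $d_k\asymp w_k$.

By Lemma 7, the term $C\lambda_k^2t_k^2$ in (18) is now eventually at most $\lambda_k(w_k+w_{k+1})/2$. Therefore
$$c\,w_{k+1}^2+\tfrac12\lambda_kw_{k+1}\le\tfrac32\lambda_kw_k,$$
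which gives the reverse of (20). Thus $d_k$ satisfies (13) with $q=3$. By Lemma 5, the three conditions $d_{k+1}=o(d_k)$, $\lambda_k=o(d_k)$ and $G_k(3)\to\infty$ are equivalent. Also $t_k\lesssim d_k$.

If these conditions hold, then $|\theta^k-\theta^*|\asymp d_k$ as in (i). Hence $\theta^k$ converges superlinearly, $t_k\asymp d_k$, and $\lambda_k=o(t_k)$. Conversely, $\lambda_k=o(t_k)$ implies $\lambda_k=o(d_k)$. Finally, if $\theta^k$ converges superlinearly, then $|\theta^k-\theta^*|\sim t_k\lesssim d_k\le|\theta^k-\theta^*|$, so $d_{k+1}=o(d_k)$. □

Case (ii) occurs already for $y=(1,1)$ and the matrix $P$ with columns $(1/2,1/2)^T$ and $(1,0)^T$. Here $S=\{(2,0)\}$ and $D^*=0$. The rule $\lambda(t)=\min\{t,1\}$, which is admissible in [6], is then not superlinear. In contrast, any such rule with $\lambda(t)\le1$ and $\lambda(t)=o(t)$ succeeds for all Poisson data.

## 7 Conclusion

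In subanalytic models with a regular Kullback penalty, superlinear convergence of the relaxed EM algorithm is decided by one rational exponent and a discounted sum of the numbers $\log(\lambda_j/\lambda_{j+1})$. The same criterion governs the Poisson model, including its boundary. In both settings, weights with $\lambda_{k+1}/\lambda_k\to0$ succeed without knowledge of the exponent. Like Theorem 1 of [6], these results concern exact solutions of (1), which may be costly when $\ell$ is not concave. Their extension to Newton-type approximations of the step is not addressed here.
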